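\documentclass[pra,onecolumn,11pt,tightenlines,nofootinbib]{revtex4}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

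\begin{document}

\title{A short proof that universal quantum world models are learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum device can sometimes be characterized although none of its parts is trusted.
Huang, Flammia, and Preskill proved that if its unknown operations include a pure state, a universal gate set, and a nontrivial measurement, then all of its operations can be learned, up to one unitary or anti-unitary transformation.
We give a short, self-contained proof of this theorem.
We show that the statistics of such a device single it out among all models of the same dimension that contain a pure state.
These models form a compact set, so it suffices to estimate outcome probabilities and discard the models that disagree with them.
The proof needs no unitarity test, no random walk on the unitary group, no Haar integral, and no tomographic reference states.
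It also provides a stopping rule: the learner can tell when it has reached the requested accuracy.
\end{abstract}

\maketitle

An experimenter who distrusts every part of a quantum device has no reference against which to calibrate it.
States can be examined only with uncertain measurements, and measurements only with uncertain states.
Huang, Flammia, and Preskill \cite{HFP} formalized this situation by letting a classical agent interact with an unknown \emph{world model}, which assigns a state, channel, or measurement to each available action.
Their main theorem says that the circularity can be broken whenever the actions suffice to explore the whole state space.

Their proof builds a calibrated laboratory out of the unknown actions.
The agent finds the unitary gates, composes them at random to imitate the Haar measure, and uses this randomness to estimate overlaps.
It then searches for reference states with prescribed overlaps and performs tomography against them.
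Every stage is approximate and passes its errors on to the next.

Here we ask an exact question first: which other models could produce the same statistics?
Linear algebra and one observation about convexity show that a competing model with a pure state must be the true model written in another frame.
Having a pure state is a closed condition, so a single compactness argument then takes care of all approximation.
The exact step builds on the gauge analysis of gate set tomography, most closely on an observation of Brieger, Roth, and Kliesch \cite{BRK}.
The complete proof occupies Appendices~\ref{app:exact} and~\ref{app:learn}, and Appendix~\ref{app:related} discusses earlier work.

\section{Foundations}

We recall the setting of \cite{HFP}, and then state the theorem and the exact statement behind it.

\subsection{A formalism for untrusted devices}

Fix a dimension $d\ge2$, finite sets of actions $\cX,\cY,\cZ$, and a finite set of outcomes $\cB$, as in the formal statement of the theorem \cite[Theorem~D.1]{HFP}.
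These data are known to the agent.
A \emph{world model}
\begin{equation}
\cW=\big(\{\rho_x\}_{x\in\cX},\{\cE_y\}_{y\in\cY},\{\cM_z\}_{z\in\cZ}\big)
\end{equation}
consists of density matrices, channels, and POVMs $\cM_z=\{M_{zb}\}_{b\in\cB}$ on $\mathbb{C}^d$.
For a word $w=y_1\cdots y_L$ of length $|w|=L\ge0$, write $\cE_w=\cE_{y_L}\circ\cdots\circ\cE_{y_1}$.
Each run of the \emph{experiment} $(x,w,z)$ returns an independent outcome $b$ with probability
\begin{equation}
p_\cW(b\,|\,x,w,z)=\Tr\big(M_{zb}\,\cE_w(\rho_x)\big).
\end{equation}
We compare two models by their worst-matched operation,
\begin{equation}
\dist(\cW,\cW')=\max_{x,y,z,b}\big\{\norm{\rho_x-\rho'_x}_1,\ \norm{\cE_y-\cE'_y}_\diamond,\ \norm{M_{zb}-M'_{zb}}_1\big\}.
\end{equation}

A \emph{symmetry} is a unitary or anti-unitary operator $U$ on $\mathbb{C}^d$.
The model $U\cdot\cW$ has states $U\rho_xU^{-1}$, channels $U\cE_y(U^{-1}(\cdot)U)U^{-1}$, and POVM elements $UM_{zb}U^{-1}$.
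This group action preserves outcome probabilities.
It also preserves $\dist$, because the trace norm is unchanged by unitary conjugation and by entrywise complex conjugation.

\subsection{Learning a universal world model}

Let $G$ denote the compact group of unitary channels on $\mathbb{C}^d$.

\begin{definition}[Universality \cite{HFP}]\label{def:universal}
A world model is \emph{universal} when three conditions hold.
(i) Some $\rho_x$ is pure.
(ii) Some of the $\cE_y$ are unitary channels that, together with their inverses, generate a dense subgroup of $G$.
(iii) Some $M_{zb}$ is not a multiple of the identity.
\end{definition}

The agent is not told which actions have these properties, and all other actions are arbitrary.
Our agent works in rounds $n=1,2,\ldots$.
In each round it performs finitely many experiments, after which it may announce a model.

\begin{theorem}[Learning universal world models]\label{thm:main}
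Let $\epsilon,\delta\in(0,1)$.
There is an agent, depending only on $d,\cX,\cY,\cZ,\cB,\epsilon,\delta$, with the following guarantee.
For every universal world model $\cW$ there are an integer $N$ and a symmetry $U$ such that, with probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] In every round $n\ge N$, the agent announces a model $\cV$ with $\dist(\cW,U\cdot\cV)<\epsilon$.
\item[(b)] Every model $\cV$ announced in any round satisfies $\dist(\cW,U'\cdot\cV)<\epsilon$ for some symmetry $U'$.
\end{enumerate}
In particular, every class of universal world models, countable or not, is learnable.
\end{theorem}

Part (a) gives Theorem~2 of \cite{HFP}.
As their Definition~C.5 requires, one symmetry serves for all actions and is fixed before the outcomes are drawn.
The threshold $N$ depends on $\cW$, as does the sufficiently small precision parameter in their proof.
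Part (b) is an addition.
It allows an agent that does not know $N$ to stop at its first announcement.
Both parts follow from the next statement.

\begin{proposition}[Statistics determine the model]\label{prop:exact}
Let $\cW$ be universal, and let $\cW'$ be a world model with at least one pure state $\rho'_x$.
If $p_{\cW'}=p_\cW$, then $\cW'=U\cdot\cW$ for some symmetry $U$.
\end{proposition}

\begin{proof}[Proof idea for Proposition~\ref{prop:exact} and Theorem~\ref{thm:main}]
Send each state that a circuit prepares in $\cW$ to the state that the same circuit prepares in $\cW'$.
Equality of the statistics makes this an invertible linear map $T$.
By universality, $T$ and all the maps $TgT^{-1}$ with $g\in G$ take states to states.
Being injective, they cannot turn a mixed state into a pure one.
For each pure state $P$, however, one of the maps $TgT^{-1}$ carries $T(P)$ to the pure state of $\cW'$.
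So $T$ preserves purity, which forces it to come from a symmetry.

To learn $\cW$, the agent lists a finite $\epsilon$-net of the models that have a pure state.
It announces the first entry that is $\epsilon$-close, up to symmetry, to every such model that fits its data.
By compactness, the announcements settle on one entry.
\end{proof}

\section{Case studies}

Two examples explain the form of these statements.
Neither is used in the proof.

\subsection{Noisy state or noisy measurement?}\label{sec:spam}

The pure state of $\cW'$ cannot be dropped from Proposition~\ref{prop:exact}, by an example from \cite{HFP}.
Let $\Lambda(A)=\lambda A+(1-\lambda)\Tr(A)I/d$ with $0<\lambda<1$, and give two models the same universal set of unitary gates.
Let $\cW$ have state $\proj{0}$ and POVM $\{\Lambda(\proj{b})\}_b$, and let $\cW'$ have state $\Lambda(\proj{0})$ and POVM $\{\proj{b}\}_b$.
Their statistics agree because $\Lambda$ is self-adjoint and commutes with $G$, yet no symmetry relates them.
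Thus the set of all models is too large for the agent to search.
The set of universal models is not compact, as one sees by letting $\lambda\to0$ in $\cW$.
The models with a pure state avoid both problems.

\subsection{Stopping or fixing the frame?}

The symmetry in part (b) of Theorem~\ref{thm:main} may depend on the run.
This cannot be avoided by any agent that decides for itself when to stop.

\begin{proposition}[No stopping rule fixes the frame]
Let $d=|\cY|=|\cB|=2$ and $|\cX|=|\cZ|=1$.
For small enough $\epsilon$, no agent has the following property: for every universal $\cW$ there is a symmetry $U$ such that, with probability greater than $1/2$, the agent halts with an output $\cV$ satisfying $\dist(\cW,U\cdot\cV)\le\epsilon$.
\end{proposition}
\begin{proof}
Take a continuous path of pure states $P_t$ from $P_0=\proj{0}$ to $P_1=\proj{1}$.
Let $\cW_t$ have state $P_t$, the Hadamard and $\pi/8$ gates, and POVM $\{P_t,I-P_t\}$.
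The anti-unitary spin flip $\Theta$ negates Bloch vectors and leaves unitary channels unchanged, so $\cW_1=\Theta\cdot\cW_0$.
Let $\Gamma_t^+$ and $\Gamma_t^-$ be the sets of unitary and of anti-unitary images of $\cW_t$.
If they met, some $R\Theta$ with $R$ unitary would fix $\cW_t$.
The channel of $R$ would then be central in $G\cong\mathrm{SO}(3)$, hence trivial, whereas $\Theta$ moves $P_t$.
So the two sets are disjoint, and by compactness they are more than $4\epsilon$ apart for all $t$ once $\epsilon$ is small.

Suppose the agent exists.
Give $t$ the sign $\pm$ if, on $\cW_t$, it halts with an output within $2\epsilon$ of $\Gamma_t^\pm$ with probability greater than $1/2$.
No $t$ has both signs, and each $t$ has a sign even with $\epsilon$ in place of $2\epsilon$.
The probability of halting with an output in a fixed set is lower semicontinuous in $t$, being a sum of nonnegative continuous terms over finite transcripts.
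As $\Gamma_t^\pm$ move continuously, the sign is locally constant, hence constant.
But $\cW_0$ and $\cW_1$ have equal statistics and $\Gamma_1^\pm=\Gamma_0^\mp$, a contradiction.
\end{proof}

\section{Conclusion}

Universal world models are learnable because their statistics identify them within a compact family.
The agent never has to find the pure state, the unitary gates, or the informative measurement, since these enter only the analysis.
Like the original proof, ours gives no explicit bound on the number of experiments.
It would be useful to have a quantitative form of Proposition~\ref{prop:exact} in terms of the contrast of the measurement and the speed at which the gates fill out $G$.

\appendix
\numberwithin{theorem}{section}

\section{Statistics determine the model: Proof}\label{app:exact}

This appendix proves Proposition~\ref{prop:exact}.
Let $\cH$ be the real vector space of Hermitian $d\times d$ matrices, and let $\cD\subset\cH$ be the set of states.

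\subsection{A lemma on maps that preserve purity}

The following linear form of Wigner's theorem is known \cite{FLPS,PP}.
We include a proof to keep the argument self-contained.

\begin{lemma}[Purity-preserving maps]\label{lem:wigner}
If an invertible linear map $T:\cH\to\cH$ takes pure states to pure states, then $T(A)=UAU^{-1}$ for some symmetry $U$.
\end{lemma}
\begin{proof}
Extend $T$ complex-linearly to all $d\times d$ matrices.
It remains invertible, and it preserves the trace because pure states span.
For $u,v\in\mathbb{C}^d$ put $F(u,v)=T(uv^\top)$.
The entries $F_{ij}$ are bilinear forms, and they are linearly independent because $T$ is onto.
Since $F(u,\bar u)$ has rank at most one,
\begin{equation}\label{eq:minor}
F_{11}F_{ij}=F_{i1}F_{1j}
\end{equation}
holds when $u=s+\mathrm{i}t$ and $v=s-\mathrm{i}t$ with $s,t$ real.
A polynomial identity in real $s,t$ also holds for complex $s,t$, so Eq.~\eqref{eq:minor} holds in the polynomial ring $\mathbb{C}[u,v]$, which has unique factorization.

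Write $F_{i1}=f_ih_1$, where the $f_i$ have no common factor.
Then Eq.~\eqref{eq:minor} becomes $f_1F_{ij}=f_iF_{1j}$, so $f_1$ divides $\gcd_i(f_iF_{1j})=F_{1j}$.
Writing $F_{1j}=f_1h_j$, we get $F_{ij}=f_ih_j$ for all $i,j$.

Factors of a nonzero bilinear form are homogeneous in $u$ and in $v$ separately.
The bidegrees of $f_i$ and $h_j$ add up to $(1,1)$ for all $i,j$, so the $f_i$ share one bidegree and the $h_j$ share another.
Neither is $(0,0)$, because $F_{11},F_{21},F_{12}$ are linearly independent.
Hence $(f,h)=(Ru,Sv)$ or $(f,h)=(Rv,Su)$ for some matrices $R,S$.
That is,
\begin{equation}
T(A)=RAS^\top\qquad\text{or}\qquad T(A)=RA^\top S^\top.
\end{equation}
Trace preservation gives $S^\top=R^{-1}$.
In either case $RAR^{-1}$ is Hermitian for every $A\in\cH$, which says that $R^\dagger R$ commutes with all of $\cH$.
So $R^\dagger R$ is scalar, and we may rescale $R$ to be unitary.
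Since $A^\top=\bar A$ on $\cH$, the two cases are conjugation by a unitary and by an anti-unitary.
\end{proof}

\subsection{Relating the two models by a linear map}

Let $\cW$ and $\cW'$ be as in Proposition~\ref{prop:exact}, with primes marking the operations of $\cW'$.
First note that
\begin{equation}\label{eq:dense}
\text{every } g\in G \text{ is a limit of channels } \cE_w.
\end{equation}
Indeed, by compactness some sequence of positive powers of any $h\in G$ tends to the identity, so $h^{-1}$ is a limit of nonnegative powers of $h$.
The closure of $\{\cE_w\}$ is closed under composition, so it contains the dense subgroup in Definition~\ref{def:universal}(ii), and hence all of $G$.

For $s=(x,w)$, put $\sigma_s=\cE_w(\rho_x)$ and $\sigma'_s=\cE'_w(\rho'_x)$.
By \eqref{eq:dense} and condition (i), every pure state is a limit of states $\sigma_s$.
In particular, the $\sigma_s$ span $\cH$.
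We claim that, for finite real linear combinations,
\begin{equation}\label{eq:relations}
\sum_s c_s\sigma'_s=0\quad\Longrightarrow\quad A:=\sum_s c_s\sigma_s=0.
\end{equation}
Taking traces gives $\Tr A=\sum_sc_s=0$.
Let $M_{zb}$ be as in condition (iii), with eigenvalues $m_1,\ldots,m_d$ numbered so that $m_1\ne m_2$.
Because the statistics agree,
\begin{equation}
\Tr\big(M_{zb}\,\cE_w(A)\big)=\sum_sc_s\Tr\big(M'_{zb}\,\cE'_w(\sigma'_s)\big)=0
\end{equation}
for every word $w$.
By \eqref{eq:dense}, $\Tr(M_{zb}\,g(A))=0$ for all $g\in G$.
We may choose $g$ to carry an eigenbasis of $A$ to an eigenbasis of $M_{zb}$ in any order.
So the eigenvalues $a_i$ of $A$ satisfy $\sum_im_ia_{\pi(i)}=0$ for every permutation $\pi$.
Exchanging $\pi(1)$ with $\pi(2)$ and subtracting gives $(m_1-m_2)(a_{\pi(1)}-a_{\pi(2)})=0$.
Thus all the $a_i$ are equal, and $\Tr A=0$ proves \eqref{eq:relations}.

By \eqref{eq:relations}, the rule $\sigma'_s\mapsto\sigma_s$ defines a linear map from a subspace of $\cH$ onto $\cH$.
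Counting dimensions, the subspace is all of $\cH$ and the map is invertible.
Let $T$ be its inverse, so that $T(\sigma_s)=\sigma'_s$.
Then, for all $A\in\cH$,
\begin{equation}\label{eq:gauge}
\rho'_x=T(\rho_x),\qquad \cE'_y(T(A))=T(\cE_y(A)),\qquad \Tr\big(M'_{zb}\,T(A)\big)=\Tr(M_{zb}A).
\end{equation}
The first identity is the case of the empty word.
The other two hold for $A=\sigma_s$, and hence by linearity for all $A$.

\subsection{The linear map preserves purity}

We have $T(\cD)\subseteq\cD$, because $T(\sigma_s)\in\cD$, the $\sigma_s$ approximate every pure state, and $\cD$ is closed and convex.
For $g\in G$ we also have $TgT^{-1}(\cD)\subseteq\cD$, because $TgT^{-1}$ is a limit of the channels $T\cE_wT^{-1}=\cE'_w$.

A state is mixed exactly when it is the midpoint of two distinct states.
Therefore \emph{an injective linear map that sends $\cD$ into $\cD$ sends mixed states to mixed states.}
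We use this twice.
Choose $x$ such that $\rho'_x$ is pure.
Since $T(\rho_x)=\rho'_x$, the state $\rho_x$ is pure.
Now let $P$ be any pure state, and choose $g\in G$ with $g(P)=\rho_x$.
Since $TgT^{-1}$ sends the state $T(P)$ to $\rho'_x$, the state $T(P)$ is pure.

Lemma~\ref{lem:wigner} gives $T(A)=UAU^{-1}$ for a symmetry $U$.
Channels and POVM elements are determined by their action on $\cH$, so Eq.~\eqref{eq:gauge} says that $\cW'=U\cdot\cW$.
This proves Proposition~\ref{prop:exact}. \qed

\section{Learning universal world models: Proof}\label{app:learn}

This appendix deduces Theorem~\ref{thm:main} from Proposition~\ref{prop:exact}.

\subsection{The learning algorithm}

Let $\cK$ be the set of world models in which $\rho_x^2=\rho_x$ for at least one $x$.
It contains every universal model.
Because the action sets are finite, $\cK$ is a closed and bounded subset of a finite-dimensional space, and so it is compact.
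Fix $\cV_1,\ldots,\cV_m\in\cK$ such that every model in $\cK$ is at distance less than $\epsilon$ from one of them, and put
\begin{equation}
O_j=\{\cW'\in\cK:\ \dist(\cW',U\cdot\cV_j)<\epsilon\text{ for some symmetry }U\}.
\end{equation}
These sets cover $\cK$.
Each is invariant under symmetries, and each is open in $\cK$, being a union of open balls.

Let $\norm{p-q}_{(n)}$ be the maximum of $|p(b\,|\,x,w,z)-q(b\,|\,x,w,z)|$ over all $(x,w,z,b)$ with $|w|\le n$, and let $k_n$ be the number of such tuples.
Round $n$ has two steps.
\begin{enumerate}
\item Run each experiment with $|w|\le n$ exactly $\lceil\tfrac12n^2\ln(2^{n+1}k_n/\delta)\rceil$ times, and record the outcome frequencies $\hat p_n$.
\item Let $C_n=\{\cW'\in\cK:\norm{p_{\cW'}-\hat p_n}_{(n)}\le1/n\}$.
If $C_n\subseteq O_j$ for some $j$, announce $\cV_j$ for the least such $j$.
\end{enumerate}

\subsection{Putting the pieces together}

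Let the true model $\cW$ be universal.
Let $j_*$ be the least index with $\cW\in O_{j_*}$, and fix a symmetry $U$ with $\dist(\cW,U\cdot\cV_{j_*})<\epsilon$.
The sets
\begin{equation}
B_n=\{\cW'\in\cK\setminus O_{j_*}:\ \norm{p_{\cW'}-p_\cW}_{(n)}\le2/n\}
\end{equation}
decrease with $n$, and they are compact because each outcome probability is continuous in the model.
A model lying in all of them would have the statistics of $\cW$.
By Proposition~\ref{prop:exact} it would be the image of $\cW$ under a symmetry, and so would belong to $O_{j_*}$, a contradiction.
Hence $B_N=\varnothing$ for some $N$.
Neither $N$ nor $U$ depends on the experimental outcomes.

By Hoeffding's inequality \cite{Hoeffding}, the frequency of an event in $r$ independent trials differs from its probability by more than $1/n$ with probability at most $2e^{-2r/n^2}$.
A union bound shows that, with probability at least $1-\sum_{n\ge1}2^{-n}\delta=1-\delta$, we have $\cW\in C_n$ for every $n$.
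Assume this event.

If $\cV_j$ is announced in round $n$, then $\cW\in C_n\subseteq O_j$.
This proves (b), and it shows that $j\ge j_*$.
Now let $n\ge N$.
The triangle inequality gives $C_n\setminus O_{j_*}\subseteq B_n=\varnothing$, so the agent announces $\cV_{j_*}$.
This proves (a) and completes the proof of Theorem~\ref{thm:main}. \qed

\begin{remark}
The agent can be implemented by an ordinary program when $\epsilon$ and $\delta$ are rational.
Models with algebraic entries are dense in the semialgebraic set $\cK$, so we may take the $\cV_j$ among them.
The statements that the $\cV_j$ form a net and that $C_n\subseteq O_j$ are then first-order sentences about the ordered field of real numbers, and such sentences are decidable \cite{Tarski}.
\end{remark}

\section{Related work}\label{app:related}

This appendix compares the argument with the original one and records where its ingredients come from.

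\subsection{The original proof}

The formalism, the notion of universality, and the learnability theorem are due to Huang, Flammia, and Preskill.
Their proof \cite[Appendix~D]{HFP} is the only other complete one that we know.
It tests words for being the identity and gates for being unitary.
It then derives equidistribution of random words from an estimate of Varj\'u \cite{Varju}, and calibrates an overlap estimator with Haar moments.
Finally, it fixes a frame through twenty-four families of overlap constraints and carries out state, measurement, and process tomography.
In our proof, the density statement \eqref{eq:dense} takes the place of equidistribution, Lemma~\ref{lem:wigner} takes the place of the overlap constraints, and the remaining subroutines are not needed.
The eigenvalue argument for \eqref{eq:relations} is a variant of one in their identity test.
Their construction has the merit of supplying explicit estimators, whereas our agent performs an exhaustive search.

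\subsection{Gate set tomography}

That informationally complete models with equal statistics are related as in Eq.~\eqref{eq:gauge} is the familiar gauge freedom of gate set tomography \cite{BK,Nielsen}.
Our construction of $T$ is the standard uniqueness argument for minimal linear realizations; see \cite{Schutz}.

The closest earlier argument is that of Brieger, Roth, and Kliesch \cite[Section~II\,B]{BRK}, who reason that a pure state and universal gates leave only unitary and anti-unitary gauge maps.
They obtain positivity of the gauge map in one direction from the reachable states, as we do, and in the other direction from the reachable POVM elements.
They then quote the classification of positive maps with positive inverse.

\paragraph{Does that argument already give the theorem?}
It gives a part of it.
Its second direction works when the reachable POVM elements generate the positive cone, and Section~\ref{sec:spam} shows that the conclusion can fail for a noisy measurement.
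If both models are universal, one can use the first direction twice instead, so that case of Proposition~\ref{prop:exact} is essentially their observation.
However, a limit of universal models that fit the data better and better is not known in advance to be universal.
It is only known to lie in $\cK$.
Our convexity argument shows that this is enough, and this is what reduces learning from finite data to one use of compactness.

\subsection{Self-testing, statistics, and linear preservers}

Van Dam, Magniez, Mosca, and Santha \cite{vDMMS} passed from exact to robust characterizations of gates, with trusted preparation and measurement in the computational basis.
N\"oller, Miklin, Kliesch, and Gachechiladze \cite{Noller1,Noller2} certify particular gate sets, including universal ones, under a dimension assumption.
These works test a device against a known target.

The principle that identifiability and compactness give consistent estimation goes back at least to Wald \cite{Wald}.
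Stabilizing the answer by choosing the first acceptable entry of a list is borrowed from Gold's identification by enumeration \cite{Gold}.
Our proof of Lemma~\ref{lem:wigner} passes through the classical form of rank-one preservers \cite{MM}, which we derived by the standard factorization of a rank-one matrix over a unique factorization domain.

\begin{thebibliography}{99}

\bibitem{HFP} H.-Y. Huang, S. T. Flammia, and J. Preskill, \emph{Foundations for learning from noisy quantum experiments}, arXiv:2204.13691 (2022).

\bibitem{BRK} R. Brieger, I. Roth, and M. Kliesch, \emph{Compressive gate set tomography}, PRX Quantum \textbf{4}, 010325 (2023), arXiv:2112.05176.

\bibitem{FLPS} S. Friedland, C.-K. Li, Y.-T. Poon, and N.-S. Sze, \emph{The automorphism group of separable states in quantum information theory}, J. Math. Phys. \textbf{52}, 042203 (2011).

\bibitem{PP} M. Pankov and L. Plevnik, \emph{A non-injective version of Wigner's theorem}, arXiv:1808.02783.

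\bibitem{Hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\bibitem{Tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry} (University of California Press, 1951).

\bibitem{Varju} P. P. Varj\'u, \emph{Random walks in compact groups}, Doc. Math. \textbf{18}, 1137 (2013).

\bibitem{BK} R. Blume-Kohout, J. K. Gamble, E. Nielsen, J. Mizrahi, J. D. Sterk, and P. Maunz, \emph{Robust, self-consistent, closed-form tomography of quantum logic gates on a trapped ion qubit}, arXiv:1310.4492.

\bibitem{Nielsen} E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young, and R. Blume-Kohout, \emph{Gate set tomography}, Quantum \textbf{5}, 557 (2021), arXiv:2009.07301.

\bibitem{Schutz} M. P. Sch\"utzenberger, \emph{On the definition of a family of automata}, Inform. Control \textbf{4}, 245 (1961).

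\bibitem{vDMMS} W. van Dam, F. Magniez, M. Mosca, and M. Santha, \emph{Self-testing of universal and fault-tolerant sets of quantum gates}, arXiv:quant-ph/9904108.

\bibitem{Noller1} J. N\"oller, N. Miklin, M. Kliesch, and M. Gachechiladze, \emph{Classical certification of quantum gates under the dimension assumption}, arXiv:2401.17006.

\bibitem{Noller2} J. N\"oller, N. Miklin, M. Kliesch, and M. Gachechiladze, \emph{Sound certification of memory-bounded quantum computers}, arXiv:2411.04215.

\bibitem{Wald} A. Wald, \emph{Note on the consistency of the maximum likelihood estimate}, Ann. Math. Statist. \textbf{20}, 595 (1949).

\bibitem{Gold} E. M. Gold, \emph{Language identification in the limit}, Inform. Control \textbf{10}, 447 (1967).

\bibitem{MM} M. Marcus and B. N. Moyls, \emph{Transformations on tensor product spaces}, Pacific J. Math. \textbf{9}, 1215 (1959).

\end{thebibliography}

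\end{document}
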